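\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\Gamma_{X\to h(Y)}}

\begin{document}
\title{An elementary proof that the compound causal tail coefficient identifies causal direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extreme values can reveal which of two time series drives the other. The main theorem of Yin, Sykulski and Veraart states that, in heavy-tailed linear and nonlinear additive autoregressions, the compound causal tail coefficient equals one in a causal direction and is smaller than one otherwise. Earlier arguments rely on exact tail asymptotics for infinite sums of regularly varying variables. We give a short proof that needs no such result. An extreme value of the series forces some innovation above a threshold that grows geometrically with the age of the innovation. A union bound over these events yields both halves of the theorem, and the non-causal half becomes a single inequality, valid for both model classes. The proof applies unchanged in the presence of a hidden confounder.
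\end{abstract}

\section{Introduction}

A large shock to a cause is passed on to its effect, whereas a large shock to an effect leaves the cause untouched. Causal tail coefficients turn this asymmetry into a number. \citet{YSV} introduced a version for compound extremes, in which several future values of the effect series are combined into one impact. Their Theorem~1 justifies the method: the coefficient from $X$ to $Y$ is one if $X$ causes $Y$, and is less than one if it does not.

The second statement is the harder one. Its proof in the linear model quotes Proposition~2 of \citet{BPP}, which gives the limiting behavior of one infinite weighted sum conditionally on another being large. That result computes the share of the extremes of $X$ that is due to each innovation.

Much less information suffices. We only show that the contribution of the $j$th most recent innovation is at most a constant times $q^j$, for some $q<1$, relative to that of the current innovation of $X$. The current innovation therefore accounts for a positive share of the extremes, and if $X$ does not cause $Y$ it is independent of $Y$. The same geometric bound reduces the causal statement to conditioning on one innovation at a time. The only tools are the definition of regular variation, a union bound and dominated convergence.

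Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:existing} describes earlier work. Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} compares the proofs. The models are defined in Supplementary Section~\ref{sec:models}, and the proof occupies Sections~\ref{sec:cover} and~\ref{sec:proof}. Two complements follow it: the existence of the limit defining the coefficient, and examples concerning the hypotheses.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(X,Y)=\{(X_t,Y_t),t\in\Z\}$ is a strictly stationary autoregression with additive innovations $\eps^X_t,\eps^Y_t$. All innovations are i.i.d., and those from time $t$ onwards are independent of the process before time $t$. Their survival function $\bar F$ is regularly varying with tail index $\theta>0$:
\begin{equation}\label{eq:rv}
\lim_{x\to\infty}\bar F(\lambda x)/\bar F(x)=\lambda^{-\theta}\qquad\text{for every }\lambda>0.
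\end{equation}
We write $x_+=\max\{x,0\}$, and $F_X,F_Y$ for the marginal distribution functions. Each of $X_t,Y_t$ is the sum of an innovation and a variable independent of it, so $F_X(x)<1$ and $F_Y(x)<1$ for all real $x$.

The margins need not be continuous. The event $\{F_X(X_0)>u\}$ has the form $\{X_0>v\}$ or $\{X_0\ge v\}$, where $v\to\infty$ as $u\to1^-$. The mean of a bounded variable given $X_0\ge v$ is the limit of its means given $X_0>v'$ as $v'\uparrow v$. It is therefore enough to condition on $X_0>v$ and let $v\to\infty$.

\section{Existing work on causal tail coefficients}\label{sec:existing}

\citet{GMPE} introduced the causal tail coefficient and computed it in heavy-tailed linear structural causal models. Recent identification results cover homogeneous nonlinear models \citep{RB}, unequal tail indices \citep{LS}, and linear and max-linear models in a common framework \citep{BK}. These concern finitely many innovations.

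\citet{BPP} moved to time series, where infinitely many innovations contribute, and used the maximum over future lags as the impact. Their Theorems~1 and~2 are the closest predecessors of the theorem proved here. The tail theory they draw on includes the exact asymptotics for infinite moving averages in \citet[Lemma~A.3]{MS} and a regular variation theorem for nonlinear autoregressions. \citet{YSV} place their impact function between a weighted mean and the maximum, and then adapt the arguments of \citet{BPP}. \citet{BP} study a different coefficient, which also conditions on the past of $Y$.

Several ingredients below are borrowed. The idea that a series can be extreme through its own innovation, which the other series does not see, comes from \citet{GMPE} and \citet{BPP}. The one-line argument for the causal direction in the nonlinear model is that of \citet{BPP} and \citet{YSV}. Splitting a threshold among the terms of a series is a standard device for heavy-tailed sums, and our geometric estimate is an elementary case of Potter's bounds. Sharper results on such sums can be found in \citet[Section~4.5]{Resnick} and \citet{CNT}. Our contribution is to show that this crude estimate carries the entire theorem.

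\section{The compound causal tail coefficient}\label{sec:main}

\begin{definition}[\citealp{YSV}]
For an impact function $h:[0,1]^m\to[0,1]$, the \emph{compound causal tail coefficient} with extremal delay $m$ is
\begin{equation}\label{eq:ctc}
\G(m)=\lim_{u\to1^-}\E\bigl[h(F_Y(Y_1),\dots,F_Y(Y_m))\mid F_X(X_0)>u\bigr].
\end{equation}
\end{definition}

\subsection{Impact function}

Fix $\alpha>0$ and weights $w_i\ge0$ with sum one, and put $c=1-e^{-\alpha}$. \citet{YSV} use the function of \citet{Firth},
\[
h(s_1,\dots,s_m)=\frac1c\Bigl[1-\prod_{i=1}^m(1-cs_i)^{w_i}\Bigr].
\]
Call lag $r$ \emph{weighted} if $w_r>0$. The product is a weighted geometric mean of numbers in $[1-c,1]$. Hence $0\le h\le1$, and
\begin{equation}\label{eq:h}
h\text{ is continuous, with }h(s)=1\text{ if and only if }s_r=1\text{ at every weighted lag }r.
\end{equation}
Nothing else about $h$ will be used.

\subsection{Properties of the coefficient}

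The model classes are the heavy-tailed vector autoregressions, hVAR($p$), and the heavy-tailed nonlinear additive autoregressions, hNAAR($p$). Section~\ref{sec:models} defines them and their causal lags. The series $X$ \emph{causes} $Y$ if there is at least one causal lag.

\begin{assumption}\label{ass:w}
Every weighted lag is a causal lag from $X$ to $Y$.
\end{assumption}

\begin{theorem}[\citealp{YSV}, Theorem~1]\label{thm:main}
Consider an hVAR($p$) or hNAAR($p$) series $(X,Y)$.
\begin{enumerate}
\item If $X$ causes $Y$ and Assumption~\ref{ass:w} holds, then $\G(p)=1$.
\item If $X$ does not cause $Y$, then $\G(m)<1$ for every $m\in\N$ and every choice of weights.
\end{enumerate}
\end{theorem}

In both claims $Y$ is allowed to cause $X$. In the second, \citet{YSV} take the existence of the limit \eqref{eq:ctc} for granted. Our proof bounds the upper limit, and Proposition~\ref{prop:limit} shows in addition that the limit exists.

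\subsection{Extension to confounders}

The same proof gives the following statement, which contains Theorem~3 of \citet{YSV}.

\begin{theorem}\label{thm:conf}
If $(X,Y,Z)$ is a trivariate hVAR($p$) series in which $X$ causes neither $Y$ nor $Z$, then $\G(m)<1$ for every $m\in\N$ and every choice of weights.
\end{theorem}

\section{Discussion and conclusion}\label{sec:discussion}

The proof in \citet{YSV} uses two comparison bounds for $h$, a correlation inequality for infinite sums, Proposition~2 of \citet{BPP} with the tail theory behind it, and a separate conditioning argument for the nonlinear model. Here Lemma~\ref{lem:cover} takes the place of all of these. It uses regular variation only through the two inequalities \eqref{eq:two}. The argument also applies to $h=\max$, which tends to one when any coordinate does and is below one when all coordinates are. It thus reproves Theorems~1 and~2 of \citet{BPP}.

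The lemma also supplies a step missing from the nonlinear argument of \citet{YSV}. That argument bounds $g_0(Y_{i-1})$ by conditioning on an upper bound for $Y_{i-1}$, but for $i=1$ the only conditioning event is $X_0>v$. Controlling $Y_0$ on that event requires information about the tail of $X_0$, as Example~\ref{ex:f} shows.

The earlier proof has one advantage outside the scope of the theorem. Its treatment of the causal direction in the linear model does not use heavy tails, whereas ours does.

\clearpage
\setcounter{section}{0}
\renewcommand\thesection{S\arabic{section}}
\begin{center}\Large\bfseries Supplementary material\end{center}

\section{Theoretical results}

\subsection{Time series models}\label{sec:models}

The conventions of Section~\ref{sec:prelim} apply to both models.

\begin{definition}
An \emph{hVAR($p$)} series satisfies
\[
\binom{X_t}{Y_t}=\sum_{i=1}^p\Phi_i\binom{X_{t-i}}{Y_{t-i}}+\binom{\eps^X_t}{\eps^Y_t},
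\qquad
\Phi_i=\begin{pmatrix}\alpha^X_i&\gamma^X_i\\ \gamma^Y_i&\alpha^Y_i\end{pmatrix},
\]
where the entries of $\Phi_i$ are non-negative and $\det(I-\sum_i\Phi_iz^i)\ne0$ for $|z|\le1$. It is given by its causal representation
\[
\binom{X_t}{Y_t}=\sum_{n\ge0}\Psi_n\binom{\eps^X_{t-n}}{\eps^Y_{t-n}},
\qquad \Psi_0=I,\quad \Psi_n=\sum_{i=1}^{\min(p,n)}\Phi_i\Psi_{n-i}.
\]
Lag $r$ is \emph{causal} if $\gamma^Y_r>0$. The trivariate model is defined in the same way with $3\times3$ matrices.
\end{definition}

The $\Psi_n$ are non-negative by induction. They decay geometrically, being the Taylor coefficients of $(I-\sum_i\Phi_iz^i)^{-1}$, which is analytic on a disc of radius greater than one. The summability condition listed by \citet{YSV} is therefore automatic.

\begin{definition}\label{def:naar}
An \emph{hNAAR($p$)} series satisfies
\[
X_t=f_0(X_{t-1})+\sum_{i=1}^pf_i(Y_{t-i})+\eps^X_t,\qquad
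Y_t=g_0(Y_{t-1})+\sum_{i=1}^pg_i(X_{t-i})+\eps^Y_t,
\]
with non-negative innovations. Each function $f$ among the $f_i,g_i$ is continuous and non-negative, is constant or tends to infinity at infinity, and has $\lim_{s\to\infty}f(s)/s<1$. Lag $r\ge1$ is \emph{causal} if $g_r$ is non-constant.
\end{definition}

\begin{remark}
Two hypotheses in \citet{YSV} need interpretation.

Their Assumption~1 prints $\gamma^X_i$ where their proof uses $\gamma^Y_i$. In the non-causal case the assumption would make all weights zero, so there we allow arbitrary weights.

Their nonlinear model states the growth conditions only for $i\ge1$ and omits the constant alternative. Read literally, it makes $X$ always cause $Y$. Our proof of the first claim covers that reading, since it uses no growth condition on $f_0$ or $g_0$. To give the second claim content, Definition~\ref{def:naar} follows Definition~4 of \citet{BPP}, from which the model is adapted, in allowing absent terms and in constraining $f_0$ and $g_0$. Section~\ref{sec:examples} shows that the second claim fails if either function is left unrestricted.
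\end{remark}

\subsection{A covering of the extreme event}\label{sec:cover}

List the innovations $\eps^X_0,\eps^Y_0,\eps^X_{-1},\eps^Y_{-1},\dots$ in this order as $\xi_0,\xi_1,\dots$. In the hVAR model, omit those whose coefficient in $X_0$ is zero; the list may then be finite.

\begin{lemma}\label{lem:cover}
Let $(X,Y)$ be an hVAR($p$) series, or an hNAAR($p$) series in which $X$ does not cause $Y$. There are $\delta,C>0$, $\lambda>1$ and $q\in(0,1)$ such that, for all large $v$, the events $A_j=\{\xi_j>\delta\lambda^jv\}$ satisfy
\[
\{X_0>v\}\subseteq\bigcup_jA_j\quad\text{a.s.},\qquad\quad \PP(A_j)\le Cq^j\bar F(2v)\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We first show that, for some $K>0$ and $\rho\in(0,1)$,
\begin{equation}\label{eq:env}
X_0\le K+K\sum_j\rho^j(\xi_j)_+\quad\text{a.s.}
\end{equation}
In the hVAR model this is the geometric decay of $\Psi_n$. In the hNAAR model $g_1,\dots,g_p$ are constant, so continuity and the growth conditions give $a\in(0,1)$ and $B>0$ with
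\[
Y_t\le aY_{t-1}+B+\eps^Y_t,\qquad X_t\le aX_{t-1}+B+\eps^X_t+\sum_{i=1}^pY_{t-i}.
\]
Iterate both inequalities. The remainders $a^nY_{t-n}$ and $a^nX_{-n}$ tend to zero in probability by stationarity, so almost surely
\[
X_0\le\sum_{k\ge0}a^k(B+\eps^X_{-k})+\sum_{i=1}^p\sum_{k,l\ge0}a^{k+l}(B+\eps^Y_{-i-k-l}).
\]
An innovation at time $-n$ has total coefficient at most $p(n+1)a^{n-p}$, which gives \eqref{eq:env}.

Choose $\lambda\in(1,1/\rho)$ and $\delta=(1-\rho\lambda)/(2K)$. If $v\ge2K$ and no $A_j$ occurs, then \eqref{eq:env} yields $X_0\le K+v/2\le v$. This proves the inclusion. By \eqref{eq:rv} there are $q<1$ and $C$ such that, for all large $x$,
\begin{equation}\label{eq:two}
\bar F(\lambda x)\le q\bar F(x),\qquad \bar F(\delta x)\le C\bar F(2x).
\end{equation}
Hence $\PP(A_j)=\bar F(\lambda^j\delta v)\le q^j\bar F(\delta v)\le Cq^j\bar F(2v)$.
\end{proof}

\subsection{Properties of the compound causal tail coefficient}\label{sec:proof}

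\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
D=1-h(F_Y(Y_1),\dots,F_Y(Y_m)),\qquad W=X_0-\eps^X_0,
\]
with $m=p$ in the first claim. By \eqref{eq:h} and $F_Y<1$, we have $0<D\le1$, and $D\to0$ as the $Y_r$ at the weighted lags tend to infinity. The variable $W$ is a function of the process before time $0$, and
\begin{equation}\label{eq:own}
\{W\ge-v\}\cap\{\eps^X_0>2v\}\subseteq\{X_0>v\}.
\end{equation}

\medskip
\noindent\textbf{Claim 1.} We must show that $\E[D\mid X_0>v]\to0$.

\smallskip
\noindent\emph{The hVAR($p$) model.} By \eqref{eq:own}, $\PP(X_0>v)\ge\bar F(2v)/2$ for large $v$. Lemma~\ref{lem:cover} then gives
\begin{equation}\label{eq:upper}
\E[D\mid X_0>v]\le2C\sum_jq^j\,\E[D\mid A_j].
\end{equation}
Fix $j$ and a weighted lag $r$. The equation for $Y_r$ contains $\gamma^Y_rX_0$ with $\gamma^Y_r>0$, the innovation $\xi_j$ has a positive coefficient in $X_0$, and no coefficient is negative. So $Y_r=b\xi_j+R$, with $b>0$ and $R$ independent of $\xi_j$. For every $M$,
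\[
\PP(Y_r\le M\mid A_j)\le\PP(R\le M-b\delta\lambda^jv)\longrightarrow0\qquad(v\to\infty).
\]
Thus $\E[D\mid A_j]\to0$ for each $j$, and the sum in \eqref{eq:upper} tends to zero by dominated convergence.

\smallskip
\noindent\emph{The hNAAR($p$) model.} On $\{X_0>v\}$, each weighted lag has $Y_r\ge g_r(X_0)\ge\inf_{x>v}g_r(x)$, and this bound tends to infinity.

\medskip
\noindent\textbf{Claim 2.} In either model $X$ is absent from the equation for $Y$. So $D$ is a function of the process before time $0$ and of $\eps^Y_0,\dots,\eps^Y_m$, and $\eps^X_0$ is independent of $(D,W)$. Use \eqref{eq:own} in the numerator and Lemma~\ref{lem:cover} in the denominator:
\[
\E[D\mid X_0>v]=\frac{\E[D\1_{\{X_0>v\}}]}{\PP(X_0>v)}
\ge\frac{\bar F(2v)\,\E[D\1_{\{W\ge-v\}}]}{\bar F(2v)\,C/(1-q)}
\longrightarrow\frac{1-q}{C}\,\E[D]>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
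List three innovations at each time instead of two. Lemma~\ref{lem:cover} holds with the same proof. Since $X$ is absent from the equations for $Y$ and $Z$, the innovation $\eps^X_0$ is again independent of $(D,W)$, and the last display applies.
\end{proof}

\subsection{Existence of the limit}\label{sec:limit}

In the causal case, convergence was proved above. The next result settles the other case. None of the preceding bounds depends on it.

\begin{proposition}\label{prop:limit}
In the second claim of Theorem~\ref{thm:main}, and in Theorem~\ref{thm:conf}, the limit \eqref{eq:ctc} exists.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Fix $j$. Let $U_j$ consist of the process before the time of $\xi_j$ together with all innovations other than $\xi_j$. It is independent of $\xi_j$. Freeze $U_j$, set $\xi_j=x$, and run the finitely many steps of the recursion up to time $m$. Every function in the recursion is locally bounded, has the form $Ls+o(s)$ with $L\ge0$, and is constant or tends to infinity. Induction on time gives two facts as $x\to\infty$. Each variable divided by $x$ converges to a non-negative constant that does not depend on $U_j$. Also, each $Y_t$ either does not depend on $x$ or tends to infinity. In particular $X_0/x\to a_j\ge0$, and $D$ converges to some $D_j=D_j(U_j)$.

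For large $v$, the events $B_j=(\{X_0>v\}\cap A_j)\setminus\bigcup_{i<j}A_i$ partition $\{X_0>v\}$. Put $\tau_j=\max\{\delta\lambda^j,1/a_j\}\in(0,\infty]$ and take $\eta\in(0,1)$. With $U_j$ frozen and $v$ large, no $A_i$ with $i<j$ occurs. Hence, for large $v$,
\[
\{\xi_j>(1+\eta)\tau_jv\}\subseteq B_j\subseteq\{\xi_j>(1-\eta)\tau_jv\}
\]
if $a_j>0$, while $B_j\subseteq\{\xi_j>v/\eta\}$ if $a_j=0$. Applying \eqref{eq:rv} and then letting $\eta\to0$, we obtain
\[
\E[D\1_{B_j}\mid U_j]\big/\bar F(v)\longrightarrow\tau_j^{-\theta}D_j .
\]
The left side is at most $Cq^j$ by Lemma~\ref{lem:cover}, so we may take expectations and sum over $j$. The same holds with $1$ in place of $D$. Therefore
\[
\E[D\mid X_0>v]\longrightarrow\frac{\sum_j\tau_j^{-\theta}\,\E[D_j]}{\sum_j\tau_j^{-\theta}},
\]
where the denominator is finite, and positive because $a_0=1$.
\end{proof}

\subsection{The growth conditions in the nonlinear model}\label{sec:examples}

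In both examples $p=m=1$, $\theta>1$ and $g_1=0$, so $X$ does not cause $Y$. We verify two properties:
\begin{enumerate}
\item[(i)] for each $M$ there is a constant $K_M$ with $X_0\le K_M+\eps^X_0$ on $\{Y_1\le M\}$;
\item[(ii)] $\PP(X_0>v)/\bar F(v)\to\infty$.
\end{enumerate}
They imply $\PP(Y_1\le M\mid X_0>v)\le\bar F(v-K_M)/\PP(X_0>v)\to0$, and so $\G(1)=1$.

\begin{example}[Only $g_0$ violates Definition~\ref{def:naar}]
Take $\mu>\E[\eps^Y_0]$, $g_0(y)=(y-\mu)_+$, $f_0=0$ and $f_1(y)=y/2$. Then $Y$ follows Lindley's recursion from queueing theory. A stationary solution is
\[
Y_t=\eps^Y_t+\max_{n\ge0}\sum_{k=1}^n(\eps^Y_{t-k}-\mu),
\]
which is finite by the law of large numbers. The inequality $Y_t\ge Y_{t-1}-\mu$ gives (i). It also gives $Y_{-1}\ge\max_{1\le n\le N}\eps^Y_{-n}-N\mu$, so the lower limit in (ii) is at least $2^{-\theta}N$ for every $N$.
\end{example}

\begin{example}[Only $f_0$ violates Definition~\ref{def:naar}]\label{ex:f}
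Let the innovations take non-negative integer values. On the non-negative integers set $g_0(n)=\lfloor n/2\rfloor$ and $f_1(n)=\lfloor n/2\rfloor+1/(n+2)$, and interpolate linearly. Start $Y$ from zero at time $-N$ and let $N\to\infty$. The values increase to a stationary integer-valued solution, bounded by $\sum_n2^{-n}\eps^Y_{t-n}$.

Each point $f_1(n)+k$, with integers $n,k\ge0$, determines $n$ through its fractional part, and a bounded interval contains only finitely many such points. So there is a continuous $f_0\ge0$ with $f_0(f_1(n)+k)=n^2$. Then
\[
X_t=Y_{t-2}^2+f_1(Y_{t-1})+\eps^X_t
\]
is a stationary solution of the equation for $X$. The inequality $Y_{t-1}\le2Y_t+1$ gives (i), and $\PP(X_0>v)\ge\bar F(\sqrt v)$ gives (ii).
\end{example}

\begin{thebibliography}{11}

\bibitem[Bodik et~al.(2024)]{BPP}
J.~Bodik, M.~Palu\v{s}, and Z.~Pawlas.
Causality in extremes of time series.
\emph{Extremes}, 27:67--121, 2024. arXiv:2112.10858.

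\bibitem[Bodik and Pasche(2024)]{BP}
J.~Bodik and O.~C. Pasche.
Granger causality in extremes.
arXiv:2407.09632, 2024.

\bibitem[B\"ucher and Krali(2026)]{BK}
A.~B\"ucher and M.~Krali.
Causal and conditional tail coefficients: asymptotics, inference and graph recovery.
arXiv:2611.18225, 2026.

\bibitem[Chen et~al.(2005)]{CNT}
Y.~Chen, K.~W. Ng, and Q.~Tang.
Weighted sums of subexponential random variables and their maxima.
\emph{Advances in Applied Probability}, 37:510--522, 2005.

\bibitem[Firth(2002)]{Firth}
D.~Firth.
Discussion of the paper by Fayers and Hand.
\emph{Journal of the Royal Statistical Society, Series A}, 165(2):257, 2002.

\bibitem[Gnecco et~al.(2021)]{GMPE}
N.~Gnecco, N.~Meinshausen, J.~Peters, and S.~Engelke.
Causal discovery in heavy-tailed models.
\emph{The Annals of Statistics}, 49(3):1755--1778, 2021.

\bibitem[Leimenstoll and Schienle(2026)]{LS}
L.~Leimenstoll and M.~Schienle.
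Identification and inference for causal effects in extremes under general conditions.
arXiv:2608.22957, 2026.

\bibitem[Mikosch and Samorodnitsky(2000)]{MS}
T.~Mikosch and G.~Samorodnitsky.
The supremum of a negative drift random walk with dependent heavy-tailed steps.
\emph{The Annals of Applied Probability}, 10(3):1025--1064, 2000.

\bibitem[Resnick(1987)]{Resnick}
S.~I. Resnick.
\emph{Extreme Values, Regular Variation, and Point Processes}.
Springer, New York, 1987.

\bibitem[Routh and Bai(2026)]{RB}
V.~Routh and S.~Bai.
Heavy tailed homogeneous structural causal models.
arXiv:2604.04118, 2026.

\bibitem[Yin et~al.(2025)]{YSV}
C.~Yin, A.~M. Sykulski, and A.~E.~D. Veraart.
Causal tail coefficient for compound extremes in multivariate time series.
arXiv:2509.19007, 2025.

\end{thebibliography}
\end{document}
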